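\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\HS}{\mathtt{HeadStart}}
\floatname{algorithm}{Mechanism}

\title{A Short Proof for Dynamic Pricing with Limited Supply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller with $k$ identical items posts prices to $n$ agents, one at a time. The agents' values are independent draws from an unknown distribution on $[0,1]$. Babaioff, Dughmi, Kleinberg and Slivkins proved that the seller can come within $O((k\log n)^{2/3})$ of the expected revenue of the optimal offline auction if the distribution is regular, and of the best fixed price in general.

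We give a short proof of this theorem, which also improves the bound to $3k^{2/3}$. Our pricing strategy credits each price with about $k^{1/3}$ fictitious sales and then acts greedily. Its analysis takes about a page. A deterministic count shows that the revenue is nearly as large as the smallest score of any offer made, and a maximal inequality, applied to a single price, bounds that score from below.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose a ferry company opens a new route and has $k$ seats to fill on the first crossing. Travelers ask for a fare one after another, and each of them either books or walks away. The company has no demand data for the route, so it must learn from these answers. A fare that is too high wastes travelers, and a fare that is too low wastes seats. How much revenue does the lack of data cost?

Babaioff, Dughmi, Kleinberg and Slivkins~\cite{BDKS} showed that with $n$ travelers the cost is $O((k\log n)^{2/3})$. The purpose of this paper is to prove their theorem more simply.

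\xhdr{The model.}
We work in the model of~\cite{BDKS}. There are $n$ agents and $k\le n$ items, and the seller knows both numbers. The agents' values $v_1,\dots,v_n$ are independent samples from a \emph{demand distribution} $F$ on $[0,1]$. In round $t$, if an item remains, the seller names a price $p_t$, and agent $t$ buys one item at this price exactly when $v_t\ge p_t$. The seller sees only whether a sale occurred. A rule for choosing the prices is a \emph{pricing strategy}; it is \emph{detail-free} if it does not depend on $F$.

There are two benchmarks, and both may use $F$. The \emph{offline benchmark} is the expected revenue of the optimal auction for $k$ items and $n$ agents~\cite{Mye81}. The \emph{fixed-price benchmark} is the best expected revenue obtainable by offering the same price to everyone while items last.

\xhdr{High-level discussion.}
As in~\cite{BDKS}, we give each price on a grid an \emph{index}, an optimistic estimate of the total revenue it would earn as a fixed price, and we always offer a price of highest index. The usual source of optimism is a confidence radius. The usual analysis then shows that every estimate is accurate, bounds how often each bad price is used, and converts expected sales into actual sales to account for the supply.

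We obtain optimism by adding a fixed number $m$ to the sales count of each price. Up to this head start, the index of a price records money that has already been collected. So if every offer had index at least $V$, we can add up the receipts and find that the revenue is at least $V$, less the head starts. This holds in every execution, whether or not the estimates are accurate. It remains to show that $V$ is large, and for this it suffices that the index of \emph{one} good price never drops much. The true sales rates of the other prices never enter the proof.

\xhdr{Contributions.}
We prove the main theorem of~\cite{BDKS} in the following form. The original has $O((k\log n)^{2/3})$ in place of $3k^{2/3}$.

\begin{theorem}\label{thm:main}
For all $1\le k\le n$ there is a deterministic detail-free pricing strategy that, on every regular demand distribution, earns in expectation at least the offline benchmark minus $3k^{2/3}$.
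\end{theorem}

The companion guarantee of~\cite{BDKS} for arbitrary distributions comes from the same argument.

\begin{theorem}\label{thm:fixed}
On every demand distribution, the same strategy earns in expectation at least the fixed-price benchmark minus $3k^{2/3}$.
\end{theorem}

It is known that $3k^{2/3}$ in Theorem~\ref{thm:fixed} cannot be replaced by $o(k^{2/3})$~\cite{KL03,BDKS}, so the logarithmic gap between the bounds in~\cite{BDKS} closes. We neither use nor reprove that lower bound.

Beyond elementary inequalities, the proofs rely on two textbook facts, both stated in Section~\ref{sec:prelims}. One is the maximal inequality for nonnegative supermartingales. The other, needed only to describe the offline benchmark, is that the optimal auction charges threshold prices.

\section{Related Work}\label{sec:related}

\xhdr{Dynamic pricing.}
Kleinberg and Leighton~\cite{KL03} identified the exponent $2/3$ for unlimited supply ($k=n$). In that case a bound without logarithms follows by running the MOSS algorithm~\cite{AB09} on a grid of prices. We are not aware of an earlier $O(k^{2/3})$ bound for general $k$ and $n$. Besbes and Zeevi~\cite{BZ09} and Wang, Deng and Ye~\cite{WDY14} treat supply proportional to $n$; the latter obtain a square-root rate under additional assumptions on the demand curve.

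The closest work is~\cite{BDKS}. From it we take the revenue proxy $\nu$ of Section~\ref{sec:prelims}, the form of the index, and the observation that a large index forces a large price, so that selling out is harmless. Their strategy, $\mathtt{CappedUCB}$, uses a confidence radius that depends on the observed sales rate. Its analysis needs three high-probability events: one covers all prices and rounds, and two come from a Bernstein-type martingale inequality. It then bounds the number of uses of each price in terms of a suboptimality gap, and treats small and large gaps separately. Changing the estimate inside the index lets us replace all these steps by Claims~\ref{cl:count} and~\ref{cl:index} below.

\xhdr{Bandits with knapsacks.}
Badanidiyuru, Kleinberg and Slivkins~\cite{BKS} give a second route to a $\tilde O(k^{2/3})$ bound, through a general theory of bandits with resource constraints. Other algorithms for that model appear in~\cite{AD14,ISSS}; see~\cite[Chapter~10]{Sli19} for an exposition. These algorithms compete with the best dynamic pricing policy even for irregular distributions, which ours is not claimed to do. Their analyses pass through a linear program over mixtures of prices and a discretization bound for it, and need either confidence bounds for all arms or online learning algorithms as subroutines. None of these is used here.

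\xhdr{Other work.}
The individual ingredients of our proof have precedents. Greedy play from an optimistic start is an old heuristic~\cite{SB18}, and Chen and Lu~\cite{CL23} study exploration bonuses that decay faster than $1/\sqrt N$ after $N$ plays, including the rate $1/N$. Analyses of greedy bandit algorithms~\cite{BHJK20,JLP21} use the probability that a good arm's running average ever falls below a given level. Zhou, Li and Wang~\cite{ZLW26} tune a greedy rule by balancing a linear cost against exponentially decaying terms, a trade-off similar to ours. Integrating the tail of the largest shortfall of the best arm's index comes from the analysis of MOSS~\cite{AB09}; see also~\cite[Chapter~9]{LS20}. The tail bound itself is the classical exponential estimate of a ruin probability. A running minimum of indices also appears in Weber's proof of the Gittins index theorem~\cite{Web92}. What we add is the count in Claim~\ref{cl:count}, which bounds the realized revenue directly, supply constraint included.

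\section{Preliminaries}\label{sec:prelims}

Let $S(p)=\Pr_{v\sim F}[v\ge p]$ be the \emph{sales rate} at price $p$. For $s\in[0,1]$ let $S^{-1}(s)=\max\{p\in[0,1]: S(p)\ge s\}$; the maximum exists because $S$ is left-continuous and $S(0)=1$. We call $F$ \emph{regular} if at least one of the following holds:
\begin{itemize}
\item[(R1)] $R(p)=p\,S(p)$ is a concave function of the price $p\in[0,1]$;
\item[(R2)] $g(s)=s\,S^{-1}(s)$ is a concave function of the sales rate $s\in[0,1]$.
\end{itemize}
The definition stated in~\cite{BDKS} is (R1) together with smoothness. Condition (R2) is the usual one in auction theory and is also used there. We cover both.

We use the following standard results.

\begin{fact}[Ville's inequality~\cite{Vil39}]\label{fact:ville}
If $M_1,\dots,M_n$ is a nonnegative supermartingale with $M_1=1$, then $\Pr[\max_t M_t\ge a]\le 1/a$ for every $a>0$.
\end{fact}

\begin{fact}[Myerson~\cite{Mye81}; see also~\cite{HK07}]\label{fact:myerson}
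The optimal auction can be taken to have the following form. Each agent $i$ faces a threshold $P_i\in[0,1]$ determined by the other agents' values. The agent wins an item if $v_i>P_i$ and does not if $v_i<P_i$. Winners pay their thresholds, and losers pay nothing.
\end{fact}

\xhdr{Comparing the benchmarks.}
Following~\cite{BDKS}, define
\[
\nu(p)=p\cdot\min\bigl(k,\;n\,S(p)\bigr),\qquad \nu^*=\sup_{p\in[0,1]}\nu(p).
\]
A fixed price $p$ sells at most $k$ items, and at most $nS(p)$ in expectation. Hence the fixed-price benchmark is at most $\nu^*$. Under regularity the same holds for the other benchmark.

\begin{lemma}\label{lm:benchmark}
If $F$ is regular, then the offline benchmark is at most $\nu^*$.
\end{lemma}

This is a known consequence of Jensen's inequality~\cite{Yan11,BDKS}. Appendix~\ref{app:benchmark} gives a complete proof under either form of regularity.

\section{The main technical result: proof of Theorems~\ref{thm:main} and~\ref{thm:fixed}}\label{sec:main}

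By the previous section, both theorems follow once we exhibit a strategy that earns at least $\nu^*-3k^{2/3}$ in expectation on every demand distribution. Regularity plays no role in this section.

\subsection{The pricing strategy}

The strategy, which we call $\HS$, has one integer parameter $m\ge1$. It uses the $m$ prices
\[
\mP=\left\{0,\tfrac1m,\dots,\tfrac{m-1}{m}\right\}.
\]
Let $N_t(p)$ and $k_t(p)$ count the offers and the sales made at price $p$ before round $t$. The index of $p$ is $\nu(p)$ with the sales rate replaced by an estimate that includes $m$ fictitious sales:
\begin{equation}\label{eq:index}
I_t(p)=p\cdot\min\left(k,\;n\cdot\frac{k_t(p)+m}{N_t(p)}\right).
\end{equation}
If $N_t(p)=0$, the fraction is read as $+\infty$, so that $I_t(p)=pk$.

\begin{algorithm}[h]
\caption{$\HS$ with parameter $m$}
\begin{algorithmic}[1]
\STATE In each round $t$, offer a price $p_t\in\mP$ of largest index~\eqref{eq:index}, taking the highest such price in case of a tie.
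\STATE Stop after $k$ sales or $n$ rounds, whichever comes first.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the strategy}

\begin{lemma}\label{lm:main}
For every demand distribution, $\HS$ with $m=\lceil k^{1/3}\rceil$ has expected revenue at least $\nu^*-3k^{2/3}$.
\end{lemma}

The proof tracks one random variable, the smallest index of an offer:
\[
V=\min_t I_t(p_t)\ge 0,
\]
where $t$ ranges over the rounds in which an offer is made.

\xhdr{Counting the revenue.} The first step uses no probability.

\begin{claim}\label{cl:count}
In every execution, the revenue is at least $V-\tfrac12(m^2-1)$.
\end{claim}

\begin{proof}
Since $V\le I_t(p_t)\le p_tk$, every offered price is at least $V/k$. So if all $k$ items are sold, the revenue is at least $V$.

Otherwise all $n$ agents receive offers. Let $N(p)$ and $k(p)$ be the final numbers of offers and sales at price $p$. If $N(p)\ge1$, consider the last round $t$ in which $p$ is offered. In that round $I_t(p)\ge V$, $N_t(p)=N(p)-1$ and $k_t(p)\le k(p)$, so~\eqref{eq:index} gives
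\[
\bigl(N(p)-1\bigr)\,\frac Vn\;\le\; p\,\bigl(k(p)+m\bigr).
\]
(This is trivial if $N(p)=1$.) Adding the inequality $V/n\le V/k\le p$ and rearranging, we get
\[
p\,k(p)\;\ge\; N(p)\,\frac Vn-(m+1)\,p,
\]
which also holds if $N(p)=0$. Now sum over $p\in\mP$. The left-hand sides add up to the revenue, while $\sum_p N(p)=n$ and $\sum_p p=\tfrac12(m-1)$.
\end{proof}

\xhdr{Following a single price.} The second step shows that a head start of $m$ sales keeps the index of a price $p$ from falling far below $\nu(p)$.

\begin{claim}\label{cl:index}
For each $p\in\mP$ we have $\E[V]\ge\left(1-\frac1{2m}\right)\nu(p)$.
\end{claim}

\begin{proof}
We may assume $\nu(p)>0$. Write $s=S(p)$, fix $x\in(0,1)$, and let
\[
M_t=\exp\Bigl(2x\bigl[(1-x)\,s\,N_t(p)-k_t(p)\bigr]\Bigr).
\]
Then $M_1=1$, and $(M_t)$ is a supermartingale. Indeed, condition on $v_1,\dots,v_{t-1}$, which determine $M_t$ and whether $p$ is offered in round $t$. If it is not, then $M_{t+1}=M_t$. If it is, a sale occurs with probability $s$, so $M_{t+1}/M_t$ has conditional expectation
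\[
e^{2x(1-x)s}\,\bigl(1-s+s\,e^{-2x}\bigr)\;\le\; e^{2x(1-x)s}\,\bigl(1-2x(1-x)s\bigr)\;\le\;1.
\]
Here we used $e^{-2x}\le 1-2x+2x^2$ and then $1-y\le e^{-y}$.

Suppose $V<(1-x)\,\nu(p)$. The strategy offers a price of largest index, so $I_t(p)<(1-x)\,\nu(p)$ in some round $t$. Since $\nu(p)\le pk$, the minimum in~\eqref{eq:index} is then attained by its second term. Since $\nu(p)\le pns$, it follows that $k_t(p)+m<(1-x)\,s\,N_t(p)$, that is, $M_t>e^{2mx}$. By Fact~\ref{fact:ville},
\[
\Pr\bigl[\,1-V/\nu(p)>x\,\bigr]\le e^{-2mx}.
\]
This holds for every $x\in(0,1)$, and $1-V/\nu(p)\le1$. Therefore
\[
\E\bigl[1-V/\nu(p)\bigr]\le\int_0^1e^{-2mx}\,dx\le\frac1{2m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:main}]
Take any $q\in[0,1]$ and round it down to $p\in\mP$. Then $p\ge q-\frac1m$ and $S(p)\ge S(q)$, so $\nu(p)\ge\nu(q)-\frac km$. By the two claims and $\nu(p)\le k$, the expected revenue is at least
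\[
\nu(q)-\frac km-\frac k{2m}-\frac{m^2-1}2 .
\]
As $k^{1/3}\le m\le k^{1/3}+1$, the three losses total at most $2k^{2/3}+k^{1/3}\le3k^{2/3}$. Finally, take the supremum over $q$.
\end{proof}

Theorem~\ref{thm:fixed} follows because the fixed-price benchmark is at most $\nu^*$, and Theorem~\ref{thm:main} follows by Lemma~\ref{lm:benchmark}.

\section{Conclusions and open questions}

The loss of $\HS$ has three sources, each of order $k^{2/3}$: rounding to the grid, bad luck at the best price, and the fictitious sales. One way to see why no confidence radius is needed is the inequality $\sqrt{s/N}\le s/(4m)+m/N$. It splits the typical error in estimating a sales rate $s$ from $N$ offers into a relative error of order $1/m$, which costs no more than the grid already does, and the head start.

We leave two questions. For irregular distributions a mixture of two prices can beat every fixed price~\cite{BKS}; does an equally short count give a loss of $O(k^{2/3})$ against such mixtures? Also, \cite{BDKS} obtain a distribution-dependent bound of order $\sqrt k\log n$ for regular $F$ and small $k/n$, with a different tuning of their strategy. Can a head start that varies during the sale achieve that bound and Theorem~\ref{thm:fixed} at once?

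\appendix
\section{The offline benchmark: proof of Lemma~\ref{lm:benchmark}}\label{app:benchmark}

The idea, as in~\cite{Yan11,BDKS}, is to use the supply constraint only in expectation. The case (R2) below is their argument.

Let $\OPT$ be the offline benchmark. In the auction of Fact~\ref{fact:myerson}, pick an agent uniformly at random. Let $P$ be this agent's threshold, and let $Q$ be the probability that the agent wins, given the agent's identity and the other values. Then
\[
\OPT=n\,\E[PQ],\qquad n\,\E[Q]\le k,\qquad Q\le S(P).
\]
In each case we find a price $p$ with $\OPT\le\nu(p)$.

\xhdr{Case (R1).}
Let $p=\E[P]$. By Jensen's inequality, $\E[PQ]\le\E[R(P)]\le R(p)$, so $\OPT\le p\,nS(p)$. Next, $Q\le S(p)$ when $P>p$, and $Q\ge S(p)$ when $P<p$. Hence $\E[(P-p)\,Q]\le S(p)\,\E[P-p]=0$, which gives $\OPT\le p\,n\,\E[Q]\le pk$. The two bounds together say that $\OPT\le\nu(p)$.

\xhdr{Case (R2).}
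Let $s=\E[Q]$ and $p=S^{-1}(s)$. From $Q\le S(P)$ we get $P\le S^{-1}(Q)$, so Jensen's inequality yields $\E[PQ]\le\E[g(Q)]\le g(s)=ps$. Since $ns\le k$ and $s\le S(p)$, we conclude that $\OPT\le p\,ns\le\nu(p)$. \qed

\end{document}
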